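# Optimal Regret of Empirical Bayes Tests for Uniform Distributions with Sparse Polynomial Priors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The linear loss two-action problem for uniform distributions is considered when the marginal density is a polynomial with $s$ nonconstant terms of unknown and unrestricted degrees. The minimax regret is shown to be of order $\min(s/n,\,n^{-2/3})$, the same as for polynomials of degree $s$. Exact asymptotic constants are obtained, and they undergo a transition at $s\asymp\log n$. For real exponents, the regret per term is exactly twice as large below the transition as above it. For integer exponents it is also strictly larger below.

*Keywords:* Asymptotically minimax, empirical Bayes, exact constant, minimax regret, Müntz polynomial, sparse polynomial.

## 1. Introduction

In the empirical Bayes formulation of Robbins (1956), observations from $n$ earlier copies of a decision problem take the place of an unknown prior. A procedure is judged by its regret, the amount by which its risk exceeds the minimum Bayes risk. Since Singh (1979), the order $n^{-1}$ has been the benchmark for continuous models. It is out of reach for many rich classes of priors; see Polyanskiy and Wu (2021) for estimation problems.

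For testing in the uniform model, the order $n^{-2/3}$ goes back to Van Houwelingen (1987), and minimax bounds were studied by Karunamuni (1999). Liang (2002) reached the order $n^{-1}$ by assuming that the marginal density is a polynomial of degree at most $r$. His kernel is supported in $[0,1]$ and has $r$ vanishing moments. Its squared $L^2$ norm is therefore at least $(r+1)^2$, and his regret bound grows at least like $r^2/n$. This suggests two questions. Does the degree matter at all, or only the number of terms? What exactly does each term cost?

Polynomials with $s$ terms of arbitrary degrees form a nonconvex class, and nonconvexity can slow the estimation of a linear functional (Cai and Low, 2004). On the logarithmic scale they are sums of exponentials. Such sums have been studied in Gaussian noise by Juditsky and Nemirovski (2009) and Ostrovskii (2024). The latter allows complex exponents and obtains the mean squared error $s/n$ up to logarithmic factors. Erdélyi (2016, Theorem 7.1) shows that the largest ratio of an interior value of such a sum to its $L^2$ norm is of order $\sqrt s$. These results give neither the exact order of the regret nor its constant. Exact constants in pointwise density estimation are known for convex classes of analytic functions, where kernels of sinc type are efficient (Golubev and Levit, 1996).

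We show that the number of terms alone determines the order of the minimax regret. For $s\to\infty$ with $s=o(n^{1/3})$, we also find the exact constant for degree $s$, for $s\gg\log n$ integer or real exponents, and for $s\ll\log n$ real exponents. Section 2 recalls the decision problem. Section 3 constructs the tests and bounds their regrets, and Section 4 gives lower bounds. The two are combined in Section 5. The lemmas are proved in the Appendix.

## 2. The Decision Problem and a Bayes Test

We use the setting of Liang (2002). Given $\Theta=\theta$, the observation $X$ is uniform on $(0,\theta)$, and $\Theta$ has a prior $G$ with finite mean. The marginal density of $X$ is $f_G(x)=\int_x^\infty\theta^{-1}dG(\theta)$, with distribution function $F_G$. Every nonincreasing density on $(0,\infty)$ has this form for some $G$.

The hypotheses are $H_0:\theta\le\theta_0$ and $H_1:\theta>\theta_0$. A wrong decision costs $|\theta-\theta_0|$, and a correct one costs nothing. If $\delta(x)$ is the probability of accepting $H_1$, the Bayes risk is $\int\delta H_G\,dx$ plus a term free of $\delta$, where
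$$H_G(x)=(\theta_0-x)f_G(x)+F_G(x)-1. \tag{2.1}$$
This function is nonincreasing on $(0,\theta_0)$ and nonpositive afterwards. Wherever $f_G$ is differentiable, $H_G'(x)=(\theta_0-x)f_G'(x)$. A Bayes test is thus $\delta_G(x)=I(x\ge a_G)$, with critical point $a_G=\inf\{x>0:H_G(x)\le0\}$.

## 3. Empirical Bayes Testing

### 3.1. Empirical Bayes framework

An empirical Bayes test $\delta_n$ may depend on independent past observations $X_1,\dots,X_n$ from $f_G$. Its regret, and the minimax regret over a class $\mathcal C$, are
$$\rho(G,\delta_n)=\int E|\delta_n(x)-\delta_G(x)|\,|H_G(x)|\,dx,\qquad \mathcal R_n(\mathcal C)=\inf_{\delta_n}\sup_{G\in\mathcal C}\rho(G,\delta_n).$$

Fix $0<2c<\theta_0<L$ and $0<B_0<B_1$ with $B_0c(\theta_0+c/2)<1$. Consider the following conditions.

**[G1]** $G$ has a finite mean.

**[G2]** $a_G\in J:=[c,\theta_0-c]$.

**[G3]** $f_G(x)=b_0+\sum_{k=1}^s b_kx^{\lambda_k}$ on $(0,L)$, for some real $b_k$ and some $\lambda_k>0$.

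**[G4]** $B_0\le -f_G'\le B_1$ on $(a_G-c,a_G+c)$.

Condition [G3] says that the prior density $-\theta f_G'(\theta)$ has at most $s$ terms on $(0,L)$. We study three classes $\mathcal D_s\subset\mathcal P_s\subset\mathcal M_s$ of priors satisfying [G1]–[G4]:

- in $\mathcal D_s$, the exponents are $\lambda_k=k$;
- in $\mathcal P_s$, they are arbitrary positive integers;
- in $\mathcal M_s$, they are arbitrary positive numbers.

The class $\mathcal D_s$ is that of Liang (2002), with the constants fixed so that bounds can be uniform. All three classes are nonempty for large $s$ by Lemma 4.1. We attach to them the functions
$$w_{\mathcal D}(x)=\sqrt{\frac{x}{L-x}},\qquad w_{\mathcal P}(x)=\frac{\sqrt{xL}}{L-x},\qquad w_{\mathcal M}(x)=\frac1{\log(L/x)},$$
and we put
$$\Gamma=\frac{(\theta_0-c)(1-B_0c^2/2)}{2\pi\theta_0B_0c}.$$
Below, $\mathcal C_s$ is any one of the three classes and $w$ is its function. The letters $C$ and $\gamma$ denote positive constants free of $n$, $s$, $G$ and $x$.

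For $G\in\mathcal M_s$ and $a=a_G$, we have
$$xf_G(x)\le1,\qquad B_0c\le f_G(a)\le(1-B_0c^2/2)/\theta_0, \tag{3.1}$$
$$C^{-1}|x-a|\le|H_G(x)|\le C|x-a|\qquad(x\in J). \tag{3.2}$$
The first two inequalities follow from monotonicity and [G4]. The third follows from [G4] on writing $H_G(a)=0$ as $1=\theta_0f_G(a)+\int_0^a[f_G(x)-f_G(a)]dx$. For (3.2), note that $cB_0\le|H_G'|\le\theta_0B_1$ on $J\cap(a-c,a+c)$, while $c^2B_0\le|H_G|\le1+\theta_0/c$ on the rest of $J$. These arguments do not use [G3].

### 3.2. Construction of the empirical Bayes tests

Write $t=\log(L/x)$ and $T_j=\log(L/X_j)$. Let $p_G(t)=xf_G(x)I(t>0)$, the density of $T_j$ restricted to $(0,\infty)$. There it is a linear combination of $e^{-t}$ and the $e^{-(\lambda_k+1)t}$.

Fix $0<\varepsilon\le1$. For a positive integer $m$ and $x\in J$, put $\Omega=(1+\varepsilon)m\,w(x)$ and $W=(1+\varepsilon)\Omega$. We use the Gaussian-damped sinc kernel
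$$K_x(y)=\frac{\sin Wy}{\pi y}\,e^{-\varepsilon\Omega y^2/2},$$
which is familiar from sampling theory (Qian, 2003). Given a preliminary estimate $\tilde p$, define
$$p_n(t)=\frac1n\sum_{j=1}^nK_x(t-T_j)I(T_j>0)+\tilde p(t)-K_x*\tilde p(t),$$
$$H_n(x)=\frac{\theta_0-x}{x}\,p_n(t)+F_n(x)-1,$$
where $F_n$ is the empirical distribution function. The test is
$$\delta_n(x)=1\ \text{ if } x>\theta_0-c,\text{ or if } x\in J\text{ and }H_n(x)\le0;\qquad \delta_n(x)=0\ \text{ otherwise.} \tag{3.3}$$

We need two versions of it.

- The *plain test* has $\tilde p=0$ and $m=s+1$.
- The *corrected test* has $\tilde p=p_{\tilde G}$, where $\tilde G\in\mathcal C_s$ minimizes $\|F_{\tilde G}-F_n\|_\infty$ to within $1/n$. It uses $m=s+1$ for $\mathcal D_s$, and $m=2s+1$ for $\mathcal P_s$ and $\mathcal M_s$.

Choosing $F_{\tilde G}$ from a countable uniformly dense subfamily makes the corrected test measurable.

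### 3.3. Asymptotic optimality of the tests

The key fact is that one kernel nearly reproduces every sum of $m$ decaying exponentials, however large the exponents are.

**Lemma 3.1.** *Let $u(y)=I(y>0)\sum_{k=1}^m u_ke^{-\mu_ky}$, with real $u_k$ and distinct $\mu_k>0$. Assume that $\mu_k=k$ if $w=w_{\mathcal D}$, and that the $\mu_k$ are integers if $w=w_{\mathcal P}$. There are constants $m_0,C,\gamma$, free of $u$, such that for $m\ge m_0$, $x\in J$ and $t=\log(L/x)$,*
$$|u(t)-K_x*u(t)|\le Ce^{-\gamma m}\|u\|_1 .$$

**Theorem 3.1.** *(a) There is $s_0$ such that $\mathcal R_n(\mathcal M_s)\le C\min(s/n,\,n^{-2/3})$ for all $s\ge s_0$ and $n\ge1$.*

*(b) If $s\to\infty$ and $s/n\to0$, the corrected test satisfies*
$$\sup_{G\in\mathcal C_s}\rho(G,\delta_n)\le\{(1+\varepsilon)^2+o(1)\}\,\Gamma\,w(c)\,\frac mn .$$
*If also $s/\log n\to\infty$, the plain test satisfies the same bound, with $m=s+1$.*

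**Proof.** Let $m_0\le s\le n$, and put $\sigma=\sqrt{s/n}$, $a=a_G$ and $u=p_G-\tilde p$. On $J$ we have $H_n-H_G=S_n+\Delta_n$, where
$$S_n(x)=\frac{\theta_0-x}{x}\Big\{\frac1n\sum_jK_x(t-T_j)I(T_j>0)-K_x*p_G(t)\Big\},$$
$$\Delta_n(x)=F_n(x)-F_G(x)-\frac{\theta_0-x}{x}\{u(t)-K_x*u(t)\}.$$

For either test, $u$ has the form required by Lemma 3.1. For the plain test, $\|u\|_1\le1$, and $e^{-\gamma m}=o(n^{-1/2})$ when $s/\log n\to\infty$. For the corrected test, $u$ changes sign at most $m-1$ times on $(0,\infty)$, by Descartes' rule. Integrating between the sign changes gives
$$\|u\|_1\le2m\|F_G-F_{\tilde G}\|_\infty\le2m(2\|F_n-F_G\|_\infty+1/n).$$
The Dvoretzky–Kiefer–Wolfowitz inequality gives $E\|F_n-F_G\|_\infty^4\le Cn^{-2}$, and $me^{-\gamma m}$ is bounded. Moreover $|K_x|\le W/\pi$, $\int K_x^2\le W/\pi$, $W\asymp s$ and $p_G\le1$. Hence, in both cases,
$$E\Delta_n^4(x)\le Cn^{-2},\qquad ES_n^4(x)\le C(s^2/n^2+s^3/n^3)\le C\sigma^4. \tag{3.4}$$

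The tests $\delta_n$ and $\delta_G$ agree outside $J$. They can differ at $x\in J$ only if $|H_n(x)-H_G(x)|\ge|H_G(x)|$. By (3.2) and (3.4),
$$P\{\delta_n(x)\ne\delta_G(x)\}\le\min(1,\,C\sigma^4|x-a|^{-4}). \tag{3.5}$$
It follows that $\rho(G,\delta_n)\le C\sigma^2$, and that the set $|x-a|>A\sigma$ contributes at most $C\sigma^2/A^2$.

To finish (a), take $b=cn^{-1/3}$ and use (3.3) with
$$H_n(x)=(\theta_0-x)\frac{F_n(x+b)-F_n(x)}b+F_n(x)-1 .$$
Since $f_G$ is nonincreasing, $H_G(x+b)\le EH_n(x)\le H_G(x)$. The fourth central moment of $H_n(x)$ is at most $Cn^{-4/3}$. Thus (3.5) holds with $n^{-1/3}$ in place of $\sigma$, and this test has regret at most $Cn^{-2/3}$.

For (b), fix $A$ and let $x\in J$ satisfy $|x-a|\le A\sigma$. All remainders below are uniform in $G$ and $x$. By (3.1) and [G4], $p_G$ is bounded by one and is uniformly Lipschitz near $\log(L/a)$. Therefore
$$K_x^2*p_G(t)=W\int\frac{\sin^2y}{\pi^2y^2}\,e^{-\varepsilon\Omega y^2/W^2}p_G(t-y/W)\,dy=\frac W\pi\{af_G(a)+o(1)\}.$$
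Also $K_x*p_G(t)=O(1)$ by Lemma 3.1. So $\operatorname{Var}S_n(x)=(1+o(1))V$, where
$$V=(1+\varepsilon)^2\,\frac{(\theta_0-a)^2f_G(a)w(a)}{\pi a}\,\frac mn\asymp\sigma^2 .$$
The summands of $S_n(x)$ are $O(s/n)=o(\sigma)$, and $\Delta_n(x)=o_P(\sigma)$ by (3.4). The Berry–Esseen theorem now gives
$$P\{\delta_n(x)\neq\delta_G(x)\}=\Phi(-|H_G(x)|/\sqrt V)+o(1),$$
with $\Phi$ the standard normal distribution function. On the present range, $|H_G'|\ge(1+o(1))B_0(\theta_0-a)$. Since $\int_0^\infty z\Phi(-z)dz=1/4$, a change of variable yields
$$\rho(G,\delta_n)\le\frac{V}{2B_0(\theta_0-a)}+o(\sigma^2)+\frac{C\sigma^2}{A^2}.$$
Both $(\theta_0-a)/(L-a)$ and $(L-a)w(a)/a$ decrease in $a$, for each of the three functions $w$. By $a\ge c$ and (3.1), the first term is at most $(1+\varepsilon)^2\Gamma w(c)m/n$. Letting $A\to\infty$ completes the proof. $\square$

## 4. Lower Bounds of Minimax Regret

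We perturb a fixed polynomial by a narrow peak that has few terms. Given $L'>L$, a function $f$ on $[0,L]$ is *completed* by giving it the constant value $(1-\int_0^Lf)/(L'-L)$ on $(L,L')$, and the value zero afterwards.

**Lemma 4.1.** *There are a polynomial $f_0$, a number $L'$ and a neighborhood $\mathcal U$ of $f_0$ in $C^1[0,L]$ with the following property. The completions of the members of $\mathcal U$ are uniformly bounded away from zero on $(0,L')$, and are marginal densities of priors satisfying [G1], [G2] and [G4]. If $a_0$ is the critical point for $f_0$ and*
$$\Gamma_0=\frac{(\theta_0-a_0)f_0(a_0)}{2\pi a_0|f_0'(a_0)|},$$
*then $(a_0,\Gamma_0)$ can be made arbitrarily close to $(c,\Gamma)$.*

Fix such an $f_0$, let $d$ be its degree, and put $t_0=\log(L/a_0)$. Write $\hat\chi(\xi)=\int e^{-i\xi y}\chi(y)dy$. Fix a real Schwartz function $\chi$ with $\chi(0)=1$ and $\hat\chi$ supported in $[-1,1]$. By smoothing the transform of $(\sin y)/y$, we can make $\|\chi\|_2^2$ arbitrarily close to $\pi$.

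**Lemma 4.2.** *Fix $\nu\in\{1,2\}$ and $\alpha,h,\omega>0$ such that*
$$\nu\int_0^1\frac{2(\alpha+hy)}{(\alpha+hy)^2+\omega^2}\,dy>t_0. \tag{4.1}$$
*Let $\lambda_k=\lceil\alpha N\rceil+1+hk$ for $1\le k\le N$. There are real functions*
$$q(x)=\sum_{k=1}^N\{g_k+g_k'\log(x/L)\}(x/L)^{\lambda_k},$$
*with all $g_k'=0$ if $\nu=1$, for which the following hold on $[0,L]$ as $N\to\infty$:*

*(a) $q(a_0)\to1$, $\|q\|_\infty=O(1)$, $\|q'\|_\infty=O(N)$ and $\|q\|_1=O(1/N)$;*

*(b) $\omega Nq^2(x)\,dx$ converges weakly to a point mass of size $a_0\|\chi\|_2^2$ at $a_0$;*

*(c) $\max_k(|g_k|+|g_k'|)\le e^{CN}$.*

For a distribution $\Pi$ on the line, let $r(\Pi)$ be the Bayes risk for estimating $z\sim\Pi$ from one $N(z,1)$ observation under squared error.

**Lemma 4.3.** *Let $\Pi$ be supported on fixed points $z_1,\dots,z_l$. Let $N\to\infty$ with $N^3/n\to0$, take $q$ from Lemma 4.2, and put*
$$v=\Big\{\frac{f_0(a_0)\,\omega N}{a_0\|\chi\|_2^2\,n}\Big\}^{1/2}.$$
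*Suppose that $f_j=\bar f+z_jvq+e_j$ on $[0,L]$ for $1\le j\le l$, where $\|\bar f-f_0\|_{C^1}=o(1/N)$ and $\|e_j\|_{C^1}=o(n^{-1/2})$. Then eventually $f_j\in\mathcal U$, and the corresponding priors $G_j$ satisfy*
$$\inf_{\delta_n}\max_j\rho(G_j,\delta_n)\ge\{r(\Pi)+o(1)\}\,\frac{\pi}{\|\chi\|_2^2}\,\Gamma_0\,\frac{\omega N}n .$$

**Lemma 4.4.** *For arbitrarily large $l$, there are distributions $\Pi$ on $l$ points with $r(\Pi)\ge1-Cl^{-4/3}$.*

**Theorem 4.1.** *Let $s\to\infty$ and $s^3/n\to0$.*

*(a) For each of the three classes, $\liminf\,(n/s)\mathcal R_n(\mathcal C_s)\ge\Gamma w(c)$.*

*(b) If $s/\log n\to0$, then $\liminf\,(n/s)\mathcal R_n(\mathcal M_s)\ge2\Gamma w_{\mathcal M}(c)$.*

*(c) If $s/\log n\to0$, then $\liminf\,(n/s)\mathcal R_n(\mathcal P_s)\ge\kappa\Gamma w_{\mathcal P}(c)$ for an absolute constant $\kappa>1$.*

**Proof.** (a) Apply Lemma 4.3 with $\nu=1$, $\bar f=f_0$, $e_j=0$ and any $0<\omega<w(a_0)$. The other parameters depend on the class.

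For $\mathcal M_s$, take $N=s-d$, $\alpha=\omega$ and $h$ small. As $h\to0$, the left side of (4.1) tends to $1/\omega>t_0$.

For $\mathcal P_s$, take $N=s-d$, $h=1$ and $\alpha=a_0/(L-a_0)$. The left side of (4.1) is
$$\log\frac{(\alpha+1)^2+\omega^2}{\alpha^2+\omega^2}. \tag{4.2}$$
It decreases strictly in $\omega$, and equals $t_0$ at $\omega=\sqrt{\alpha(\alpha+1)}=w_{\mathcal P}(a_0)$.

For $\mathcal D_s$, take $h=1$, $\alpha$ arbitrarily small and $N=\lfloor(s-2)/(1+\alpha)\rfloor$, so that $\lambda_N\le s$. As $\alpha\to0$, (4.2) tends to $\log(1+\omega^{-2})>t_0$.

In each case (4.1) holds, and $G_j\in\mathcal C_s$ eventually. After taking the lower limit, let $\omega\uparrow w(a_0)$, $r(\Pi)\to1$, $\|\chi\|_2^2\to\pi$ and $(a_0,\Gamma_0)\to(c,\Gamma)$.

(b) Take $\nu=2$, $N=s-d$, $\alpha=\omega<2/t_0$ and $h$ small, so that (4.1) holds. The logarithmic terms of $q$ will be produced by moving the exponents. With $y=x/L$ and $A=n^{-1/4}$, put
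$$\bar f=f_0+A\sum_{k=1}^Ny^{\lambda_k},\qquad f_j=f_0+\sum_{k=1}^N(A+z_jvg_k)\,y^{\lambda_k+z_jvg_k'/A}.$$
Each $f_j$ has at most $s$ nonconstant terms, and $\|\bar f-f_0\|_{C^1}=O(AN^2)=o(1/N)$.

Since $N=o(\log n)$, Lemma 4.2(c) gives $v(|g_k|+|g_k'|)\le n^{-1/2+o(1)}$. The first two derivatives of $\lambda\mapsto y^\lambda$ are bounded in $C^1[0,1]$ for $\lambda\ge2$. Taylor's formula therefore gives
$$\|f_j-\bar f-z_jvq\|_{C^1}\le n^{-1+o(1)}/A=o(n^{-1/2}).$$
Apply Lemma 4.3, let $\omega\uparrow2w_{\mathcal M}(a_0)$, and conclude as in (a).

(c) By Lemma 4.4, we can fix $l\ge2$ and $\Pi$ with $\kappa:=l\,r(\Pi)/(l-1)>1$. Choose $\nu,h,\alpha,\omega$ as for $\mathcal P_s$ in (a), but take $N=l\lfloor(s-d)/(l-1)\rfloor$. Split $q=q_1+\dots+q_l$ into blocks of $N/l$ monomials, and put
$$\bar f=f_0-v\sum_iz_iq_i,\qquad f_j=\bar f+z_jvq=f_0+v\sum_i(z_j-z_i)q_i .$$
The $j$th block is absent from $f_j$, so $f_j$ has at most $d+N(l-1)/l\le s$ nonconstant terms. Lemma 4.2(c) gives $\|\bar f-f_0\|_{C^1}\le n^{-1/2+o(1)}=o(1/N)$. Since $N/s\to l/(l-1)$, Lemma 4.3 and the limits in (a), with $\Pi$ now held fixed, prove the claim. $\square$

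**Corollary 4.1.** *There is $s_0$ such that, for all $s\ge s_0$ and $n\ge1$,*
$$C^{-1}\min(s/n,n^{-2/3})\le\mathcal R_n(\mathcal D_s)\le\mathcal R_n(\mathcal P_s)\le\mathcal R_n(\mathcal M_s)\le C\min(s/n,n^{-2/3}).$$

**Proof.** Theorem 4.1(a) holds along every sequence with $s\to\infty$ and $s^3/n\to0$. Hence there are $s_0$ and $\gamma$ such that $\mathcal R_n(\mathcal D_s)\ge\Gamma w_{\mathcal D}(c)s/(2n)$ whenever $s_0\le s\le\gamma n^{1/3}$. The lower bound for the remaining pairs follows because $\mathcal R_n(\mathcal D_s)$ is nondecreasing in $s$ and nonincreasing in $n$. The upper bound is Theorem 3.1(a). $\square$

## 5. Concluding Remarks

Corollary 4.1 answers the first question. No bound on the degree is needed for the rate $n^{-1}$. Unknown exponents cost only a constant factor, and the polynomial assumption improves on the order $n^{-2/3}$ exactly when $s=o(n^{1/3})$.

For the second question, let $\varepsilon\to0$ in Theorem 3.1(b) and compare with Theorem 4.1. For $s\to\infty$ and $s^3/n\to0$, the quantity $n\mathcal R_n/(\Gamma s)$ behaves as follows.

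| Class | $s/\log n\to0$ | $s/\log n\to\infty$ |
|---|---|---|
| $\mathcal D_s$ | tends to $\sqrt{c/(L-c)}$ | tends to $\sqrt{c/(L-c)}$ |
| $\mathcal P_s$ | limit points in $[\kappa,2]\cdot\sqrt{cL}/(L-c)$, with $\kappa>1$ | tends to $\sqrt{cL}/(L-c)$ |
| $\mathcal M_s$ | tends to $2/\log(L/c)$ | tends to $1/\log(L/c)$ |

The limit for $\mathcal D_s$ needs no condition on $s/\log n$.

The proofs indicate the reason for the transition. Each term has two parameters, a coefficient and an exponent. The construction that exploits both involves coefficients as large as $e^{Cs}n^{-1/2}$, and these are negligible when $s=o(\log n)$. When $s/\log n\to\infty$, the bound $\int f_G\le1$ already makes the bias of the plain test negligible, so each term counts only once.

We have not determined the exact constant for $\mathcal P_s$ when $s=o(\log n)$, or for $\mathcal P_s$ and $\mathcal M_s$ when $s\asymp\log n$. In these cases the upper and lower bounds differ by a factor of at most two. The tests also require a known bound $s$ on the number of terms.

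## 6. Appendix

The use of Blaschke products for Müntz systems is classical; see Borwein and Erdélyi (1995). Let $u$ vanish on $(-\infty,0)$ and be a linear combination of the $y^je^{-\mu_ky}$, $0\le j<\nu$, on $(0,\infty)$, where all $\mu_k>0$. Put
$$\mathcal B(\zeta)=\prod_k\Big(\frac{\mu_k-i\zeta}{\mu_k+i\zeta}\Big)^{\nu},\qquad\tau(\xi)=\nu\sum_k\frac{2\mu_k}{\mu_k^2+\xi^2}.$$
For real $\xi$, we have $\mathcal B(\xi)=\exp(-i\int_0^\xi\tau)$. The rational function $\hat u/\mathcal B$ has no pole in the closed upper half-plane and vanishes at infinity. The maximum principle gives
$$|\hat u(\zeta)|\le\|u\|_1|\mathcal B(\zeta)|\qquad(\operatorname{Im}\zeta\ge0). \tag{A.1}$$

### Proof of Lemma 3.1

Here $\nu=1$. We first show that, for some $\eta>0$, all large $m$ and all $x\in J$,
$$\tau(\Omega)\le t-\eta. \tag{A.2}$$

On $[0,\infty)$, the function $\varrho(\mu)=2\mu/(\mu^2+\Omega^2)$ has maximum $1/\Omega$ and total variation $2/\Omega$. Its upper level sets are the intervals $[\Omega e^{-z},\Omega e^z]$. Such an interval has length $2\Omega\sinh z$, and the integral of $\varrho$ over it is $2z$. For integer exponents, $\sum_k\varrho(\mu_k)$ differs by at most $2/\Omega$ from the integral of $\varrho$ over $\bigcup_k[\mu_k-1,\mu_k]$, a set of measure $m$. Thus, in the cases $\mathcal D$, $\mathcal P$ and $\mathcal M$ respectively, $\tau(\Omega)$ is at most
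$$\log\Big(1+\frac{m^2}{\Omega^2}\Big)+\frac2\Omega,\qquad2\operatorname{arsinh}\frac m{2\Omega}+\frac2\Omega,\qquad\frac m\Omega .$$
Each leading term decreases strictly in $\Omega/m$ and equals $t$ when $\Omega/m=w(x)$. Since $\Omega/m=(1+\varepsilon)w(x)$ and $J$ is compact, (A.2) follows.

Consider the ray $\zeta=\Omega+y+i\beta y$, $y\ge0$, where $0<\beta\le\min(1/2,\eta/4)$. On this ray,
$$\log|\mathcal B(\zeta)|=\sum_k\operatorname{artanh}\frac{2\mu_k\beta y}{\mu_k^2+\beta^2y^2+(\Omega+y)^2}\le\frac{\beta y\,\tau(\Omega)}{1-\beta^2},$$
because each argument is at most $\beta$ and $\operatorname{artanh}z\le z/(1-z^2)$. As $t$ is bounded on $J$, (A.1) and (A.2) allow us to fix $\beta$ so small that
$$|\hat u(\zeta)e^{i\zeta t}|\le\|u\|_1e^{-\beta\eta y/2}. \tag{A.3}$$

Let $D=\varepsilon\Omega=W-\Omega$. The transform $\hat K_x$ is the convolution of the indicator of $[-W,W]$ with the $N(0,D)$ density, so it is entire. For $\xi\ge0$ and real $\xi'$, the normal tail bound gives
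$$|1-\hat K_x(\xi+i\xi')|\le e^{\{\xi'^2-(W-\xi)_+^2\}/(2D)},\qquad|\hat K_x(\xi+i\xi')|\le e^{\{\xi'^2-(\xi-W)_+^2\}/(2D)}.$$
Hence $|1-\hat K_x|\le e^{-3D/32}$ on $[0,\Omega]$ and on the part $y\le D/2$ of the ray. On the whole ray, $|1-\hat K_x|\le2e^{\beta^2y}\le2e^{\beta\eta y/4}$. For this, use the first inequality when $y\le2D$ and the second when $y>2D$.

By Fourier inversion,
$$u(t)-K_x*u(t)=\frac1\pi\operatorname{Re}\lim_{R\to\infty}\int_0^R\{1-\hat K_x(\xi)\}\hat u(\xi)e^{i\xi t}d\xi .$$
We may replace $[\Omega,\infty)$ by the ray. Indeed, the poles of $\hat u$ lie on the imaginary axis, and on the connecting segment $\zeta=R+i\xi'$ the integrand is $O(R^{-1}e^{-\xi't})$. By (A.3) and the bounds on $1-\hat K_x$,
$$|u(t)-K_x*u(t)|\le C\|u\|_1\Big\{\Omega e^{-3D/32}+\int_{D/2}^\infty e^{-\beta\eta y/4}dy\Big\}\le Ce^{-\gamma m}\|u\|_1.\qquad\square$$

### Proof of Lemma 4.1

For small $\eta>0$, put $a=c+\eta$, $B=B_0+\eta$ and $x_1=2c+3\eta<\theta_0$. On $[0,x_1]$ define
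$$f(x)=\frac{1-Ba^2/2}{\theta_0}+B(a-x).$$
This function is positive for small $\eta$, since $B_0c(\theta_0+c/2)<1$. It satisfies $(\theta_0-a)f(a)+\int_0^af=1$, and so $\int_0^{x_1}f<1$. Extend it to a positive $C^1$ function on $[0,L]$ with $f'<0$, falling fast enough that $\int_0^Lf<1$. Choose $L'$ with $1/(L'-L)<f(L)$.

The completion of $f$ is a nonincreasing density with bounded support and critical point $a$. We have $c<a<\theta_0-c$, $a+c<x_1$, and $B_0<-f'<B_1$ on $[0,x_1]$. The critical point is a simple zero of (2.1), so all these strict inequalities persist in a $C^1$ neighborhood of $f$. By the Weierstrass theorem, this neighborhood contains polynomials $f_0$ arbitrarily close to $f$. The last assertion follows on letting $\eta\to0$. $\square$

### Proof of Lemma 4.2

In this proof put $\Omega=\omega N$, $\mu_k=\lambda_k-1$ and $\phi(t)=\chi(\Omega(t-t_0))$. Let $\mathcal E\subset L^2(0,\infty)$ be the span of the $t^je^{-\mu_kt}$, $0\le j<\nu$.

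If $g\in L^2(0,\infty)$ is orthogonal to $\mathcal E$, then $\hat g$ vanishes to order $\nu$ at each $-i\mu_k$. By the Paley–Wiener theorem, $\hat g=\mathcal B\hat g_1$ for some $g_1\in L^2(0,\infty)$ of the same norm. Parseval's identity then shows that the distance from $\phi$ to $\mathcal E$ in $L^2(0,\infty)$ is at most $\|\psi\|_{L^2(0,\infty)}$, where $\hat\psi=\overline{\mathcal B}\hat\phi$. Explicitly,
$$\psi(t)=\frac1{2\pi}\int_{-1}^1\hat\chi(y)e^{i\Omega S_t(y)}dy,\qquad S_t(y)=(t-t_0)y+\int_0^y\tau(\Omega z)\,dz .$$

The Riemann sum $\tau(\Omega)$ tends to the left side of (4.1), and $\tau(\Omega y)\ge\tau(\Omega)$ for $|y|\le1$. Thus $S_t'\ge t+\eta$ on $[-1,1]$, for some $\eta>0$ and all large $N$. The higher derivatives of $S_t$ are bounded uniformly in $N$ and $t$, because $\alpha\le\mu_k/N\le C$. Integrating by parts $j$ times gives
$$|\psi(t)|\le C_j\{N(t+\eta)\}^{-j}\qquad(t\ge0).$$
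So the distance from $\phi$ to $\mathcal E$ is $O(N^{-j})$ for every $j$.

The same argument applies with $\chi'$ or $\chi''$ in place of $\chi$. Hence there is a real $Q\in\mathcal E$ with $\|\phi-2\phi'+\phi''-Q\|_{L^2(0,\infty)}=O(N^{-2})$. Define
$$P(t)=\int_t^\infty(y-t)e^{-(y-t)}Q(y)\,dy .$$
Then $P\in\mathcal E$, and the same integral operator maps $\phi-2\phi'+\phi''$ to $\phi$. By the Cauchy–Schwarz inequality, $|P-\phi|+|P'-\phi'|=O(N^{-2})$ uniformly on $[0,\infty)$.

Set $q(x)=(x/a_0)P(\log(L/x))$. This function has the required form, and
$$q(x)=\frac x{a_0}\,\chi\Big(\Omega\log\frac{a_0}x\Big)+O(N^{-2}),\qquad q'(x)=\frac{(P-P')(\log(L/x))}{a_0}.$$
These formulas give (a) and (b).

For (c), the function $u(t)=q(Le^{-t})I(t>0)$ has $\|u\|_1=O(1)$ and
$$\hat u(\zeta)=\sum_k\Big\{\frac{g_k}{\lambda_k+i\zeta}-\frac{g_k'}{(\lambda_k+i\zeta)^2}\Big\}.$$
On the circle $|\zeta-i\lambda_k|=h/2$, we have $|\lambda_j-i\zeta|\le CN$ for all $j$, and
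$$\prod_j|\lambda_j+i\zeta|\ge(h/2)^N(k-1)!\,(N-k)!\ge(h/4)^N(N-1)! .$$
So (A.1), applied with the exponents $\lambda_j$, gives $|\hat u|\le e^{CN}$ on this circle. Cauchy's formula now bounds $g_k$ and $g_k'$. $\square$

### Proof of Lemma 4.3

Since $Nv\to0$, Lemma 4.2(a) shows that $\bar f$ and all the $f_j$ tend to $f_0$ in $C^1$. They therefore lie in $\mathcal U$ eventually. Let $\bar H,H_j$ be their functions (2.1), and let $\bar a,a_j$ be their critical points. Write $B=|f_0'(a_0)|$.

By (3.2), $\bar a-a_0=o(1/N)$ and $a_j-\bar a=O(v)=o(1/N)$. Hence $q(a_j)\to1$, and
$$0=H_j(a_j)=\bar H(a_j)+z_jv(\theta_0-a_0)+o(v).$$
The mean value theorem gives
$$a_j=\bar a+\{z_j+o(1)\}\,v/B. \tag{A.4}$$

We next replace an arbitrary test by a monotone one, as in Van Houwelingen (1976). Put $\hat a=\int_0^{\theta_0}(1-\delta_n)dx$. Since $H_j$ is nonincreasing on $(0,\theta_0)$,
$$\int_0^{\theta_0}\{\delta_n-I(x\ge\hat a)\}H_j\,dx=\int_0^{\theta_0}\{\delta_n-I(x\ge\hat a)\}\{H_j-H_j(\hat a)\}\,dx\ge0 .$$
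Thus $\rho(G_j,\delta_n)\ge E_j\int_{\hat a}^{a_j}H_j\,dx$. Projecting $\hat a$ onto $[\min_ja_j,\max_ja_j]$ does not increase these integrals. After this projection, $\hat z=B(\hat a-\bar a)/v$ is bounded, and (A.4) yields
$$\rho(G_j,\delta_n)\ge\frac{(\theta_0-a_0)v^2}{2B}\{E_j(\hat z-z_j)^2+o(1)\}, \tag{A.5}$$
uniformly in $\delta_n$. The factor in front equals $\pi\|\chi\|_2^{-2}\Gamma_0\,\omega N/n$.

Extend $q$ and $e_j$ to $(L,L')$ by the constants that make their integrals zero. The completed densities then satisfy $f_j/\bar f=1+z_jU+e_j/\bar f$, where $U=vq/\bar f$. Let $\bar E$ denote expectation under $\bar f$. By Lemma 4.2,
$$\bar EU=0,\qquad n\bar EU^2\to1,\qquad\|U\|_\infty\to0 .$$
The term $e_j/\bar f$ is centered and uniformly $o(n^{-1/2})$. Let $\Lambda_j$ be the likelihood ratio of the sample under $f_j$ to that under $\bar f$. By expansion of the logarithm and Lindeberg's theorem, $(\Lambda_j)_j$ converges in law under $\bar f$ to $(e^{z_jY-z_j^2/2})_j$, where $Y\sim N(0,1)$.

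The function $\Psi(y_1,\dots,y_l)=\min_z\sum_j\Pi\{z_j\}y_j(z-z_j)^2$ is nonnegative and continuous on $[0,\infty)^l$. Fatou's lemma gives
$$\sum_j\Pi\{z_j\}E_j(\hat z-z_j)^2\ge\bar E\,\Psi(\Lambda_1,\dots,\Lambda_l)\ge r(\Pi)+o(1).$$
Together with (A.5), this proves the lemma. $\square$

### Proof of Lemma 4.4

Let $A$ be a large perfect square, and let $\Pi_0$ have density $A^{-1}\cos^2(\pi z/(2A))$ on $[-A,A]$. Its Fisher information is $\pi^2/A^2$. The van Trees inequality (Gill and Levit, 1995) gives $r(\Pi_0)\ge(1+\pi^2/A^2)^{-1}$.

We discretize $\Pi_0$ by Gauss quadrature, a device used for the Gaussian channel by Wu and Verdú (2010). Divide $[-A,A]$ into intervals of length $A^{-1/2}$. On each of them, replace $\Pi_0$ by the positive four-point measure with the same moments of orders $0,\dots,7$. The resulting distribution $\Pi$ has $l=8A^{3/2}$ points.

The Bayes estimator $\hat z$ for $\Pi$ takes values in $[-A,A]$. Its risk function is $R(z)=\int(\hat z(y)-z)^2\Phi'(y-z)\,dy$, so $|R^{(8)}|\le CA^2$ on $[-A,A]$. Taylor's formula on each interval gives
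$$r(\Pi)=\int R\,d\Pi\ge\int R\,d\Pi_0-CA^2A^{-4}\ge1-CA^{-2}\ge1-Cl^{-4/3}.\qquad\square$$
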